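# Generalized SMO Converges under All Linear Equality Constraints Exactly When the Loss Is Strictly Convex

Claude

*Autonomous unpublished manuscript*

**Abstract**

Keerthi and Gilbert proved that SMO for SVM classifiers stops after finitely many steps, however its violating pairs are chosen. We determine the convex losses for which this remains true under arbitrary linear equality constraints and for working sets of any size: they are exactly the strictly convex losses. The proof bounds the gradients along any sequence of subspace minimizations, with a constant that depends only on the constraint matrix. It rests on a polyhedral approximation theorem that is uniform over separable convex functions. We also show that the direct analogue of the Keerthi–Gilbert theorem for support vector regression is false.

## 1 Introduction.

The SMO algorithm (Platt, 1998) trains a support vector machine by repeated exact minimization over two dual variables. Keerthi and Gilbert (2002) proved that it stops in finitely many steps for *any* choice of pairs that violate optimality by more than a tolerance $\tau$. Takahashi and Nishi (2005) closed a gap in the proof. The selection rule need not be greedy, visit every variable, or examine how much room there is to move, so any heuristic may be used. The proof, however, is tied to a box cut by one equality. Keerthi and Gilbert extended it to two equalities with disjoint supports and expected an extension to regression. Other losses, multiclass offsets and semiparametric terms all lead outside this setting.

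Later work obtains rates, or reaches more general problems, by restricting the rule. Lin (2001), Chen et al. (2006) and List and Simon (2009) require approximately steepest directions. List and Simon (2007) and Tseng and Yun (2009) allow several equalities, but the working set must achieve a fixed fraction of the best predicted decrease. Bordes et al. (2005) and Takahashi and Nishi (2006) allow free choice after discarding directions with little room to move. For the logistic loss, Keerthi et al. (2005) treat a single equality, and Yu et al. (2011) sweep through all the variables.

In this paper we find the losses for which no restriction is needed, either on the rule or on the equalities. They are precisely the strictly convex losses, such as the logistic, exponential, Poisson and probit losses. The difficulty is that the dual objective may stay finite at the boundary of its domain while its curvature becomes infinite. A run could conceivably drift to the boundary and jam there. We prove that this never happens.

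For the squared loss, the bound we need is the theorem that successive projections onto finitely many affine subspaces stay bounded (Aharoni et al., 1984; Meshulam, 1996; see also Bauschke and Tung, 2025). For entropic dual terms it is a form of the persistence problem behind the global attractor conjecture for reaction networks (Craciun, 2015; OpenAI, 2026). From OpenAI (2026), see also the account in Lv et al. (2026), we borrow the idea of trapping a trajectory on the plateau of a piecewise affine function whose slopes approximate the gradient within a slope-dependent tolerance. That construction is specific to the logarithm. Our main technical result replaces the logarithm by arbitrary monotone functions, with one finite set of slopes serving for all of them. Its proof is different.

Section 2 states the problem, the algorithm and the main results. Section 3 examines one minimization step, and section 4 proves the approximation theorem. Convergence is proved in section 5 and its converse in section 6. Section 7 gives extensions and section 8 concludes.

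## 2 The Algorithm and the Main Results.

A *loss* is a convex function $\ell:\mathbb R\to\mathbb R$ that is not affine. Given losses $\ell_1,\dots,\ell_n$, let $g_i(\xi)=\sup_t\{\xi t-\ell_i(t)\}$ and consider

$$\min\ f(\alpha)=\tfrac12\alpha^TQ\alpha+p^T\alpha+\sum_i g_i(\alpha_i)\quad\text{s.t.}\quad A\alpha=c, \tag{P}$$

where $Q$ is symmetric positive semidefinite and $A$ is any real matrix. We assume that $\mathcal F=\{\alpha:A\alpha=c,\ f(\alpha)<\infty\}$ is nonempty. Each $g_i$ is closed and grows faster than linearly. Hence $f$ has compact level sets, and all minimizers used below exist. Let $f^\star$ be the optimal value.

When $Q$ is a kernel matrix and $c=0$, problem (P) is the dual of

$$\min_{w,b}\ \tfrac12\langle w,w\rangle+\sum_i\ell_i\big(\langle w,\phi_i\rangle+[A^Tb]_i-p_i\big),$$

where $\phi_i$ is the feature vector of example $i$. The loss $\max(a_it,b_it)$ gives the bounds $a_i\le\alpha_i\le b_i$ of the SVM classifier. The dual of multinomial kernel logistic regression with offsets also has the form (P), with entropic $g_i$ and transportation constraints.

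For a working set $B\subset\{1,\dots,n\}$ define

$$W_B=\{d:\ Ad=0,\ d_i=0\ \ \forall i\notin B\}.$$

We call $B$ *$\tau$-violating at* $\alpha\in\mathcal F$ if some $d\in W_B$ has directional derivative

$$f'(\alpha;d)<-\tfrac{\tau}{2}\|d\|_1. \tag{1}$$

For the SVM classifier and $|B|=2$ this is the definition of Keerthi and Gilbert. If no set is $\tau$-violating, convexity gives $f(\alpha)-f^\star\le\frac\tau2\|\alpha-\alpha^\star\|_1$ for every optimal $\alpha^\star$.

An *elementary vector* of a subspace $W$ is a nonzero vector of $W$ with minimal support. Up to scaling there are finitely many. Every $d\in W$ is a sum of elementary vectors $e$ that *conform* to $d$, meaning that $e_id_i>0$ whenever $e_i\ne0$ (Rockafellar, 1969). Both sides of (1) are additive over such a sum. So if any set is $\tau$-violating, there is one with $\dim W_B=1$ and $|B|\le\operatorname{rank}A+1$. These sets play the role of pairs, but we allow larger ones too.

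**Algorithm GSMO.** *Fix $\tau>0$.*

0. Take any $\alpha(0)\in\mathcal F$ and put $k=0$.
1. Stop if no working set is $\tau$-violating at $\alpha(k)$.
2. Take any $\tau$-violating set $B$. Let $\alpha(k+1)$ be any minimizer of $f$ on $\alpha(k)+W_B$. Increase $k$ by one and return to step 1.

Suppose that $\ell_i$ is strictly convex, and let $J_i$ be the interior of the domain of $g_i$. Then $v_i=g_i'$ exists on $J_i$, is continuous and nondecreasing, and tends to $\pm\infty$ at the ends of $J_i$. Moreover, $v_i(\xi)=t$ iff $\xi\in\partial\ell_i(t)$ (Rockafellar, 1970, Theorems 23.5 and 26.3). Write $J=\prod_iJ_i$ and $v(\alpha)=(v_i(\alpha_i))_i$. Put $\Delta=f(\alpha(0))-f^\star$ and $q=\max_iQ_{ii}$. Throughout, $\|\cdot\|$ and $\operatorname{dist}$ refer to the maximum norm.

**Theorem 1.** Let every $\ell_i$ be strictly convex.

(a) Every run of GSMO is finite.

(b) There is a constant $\Gamma$, depending only on $A$, with the following property. If $\alpha(0)\in J$, and $R>0$ satisfies

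$$R\ge\|v(\alpha(0))\|,\qquad R\ge\|Q\alpha(0)+p\|+\sqrt{8q\Delta}, \tag{2}$$

then $\alpha(k)\in J$ and $\|v(\alpha(k))\|\le\Gamma R$ for all $k$. The number of steps has a bound independent of the choices made in step 2. If every $\ell_i$ is $\lambda$-strongly convex on $[-\Gamma R-\tau,\Gamma R+\tau]$, one such bound is $32\Delta\max(q,1/\lambda)/\tau^2$. ■

**Theorem 2.** Let $\ell$ be a loss that is not strictly convex. There is an instance of (P), with all $\ell_i=\ell$, at most four variables and at most two equalities, on which GSMO has an infinite run for every sufficiently small $\tau$. All steps of this run have $\dim W_B=1$. ■

## 3 The Minimization Step.

In this section the losses are strictly convex.

**Lemma 1.** Let $\alpha$ be an iterate of GSMO and let $\alpha^+$ minimize $f$ on $\alpha+W_B$.

(a) If $\alpha_i^+\notin J_i$, then every feasible point of $\alpha+W_B$ has $i$-th component $\alpha_i^+$. In particular, $\alpha\in J$ implies $\alpha^+\in J$.

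(b) If $\alpha(0)\in J$ and $R$ satisfies (2), then $\operatorname{dist}(v(\alpha^+),W_B^\perp)\le R$.

(c) If $\alpha\in J$, $\|v(\alpha)\|\le\Lambda$ and $B$ is $\tau$-violating at $\alpha$, then

$$f(\alpha)-f(\alpha^+)\ge\frac\tau4\min\Big(\omega,\frac{\tau}{8q}\Big),$$

where $\omega>0$ depends only on the losses, $\Lambda$ and $\tau$, and $\tau/0=\infty$. If the losses are $\lambda$-strongly convex on $[-\Lambda-\tau,\Lambda+\tau]$, we may take $\omega=\lambda\tau/8$. ■

**Proof.** (a) Move from $\alpha^+$ towards a feasible point of $\alpha+W_B$ with a different $i$-th component. By convexity, each $g_j$ has initial slope less than $+\infty$. The initial slope of $g_i$ is $-\infty$. So $f$ decreases, which is impossible.

(b) Let $h=\alpha^+-\alpha(0)$. Evaluating $f$ at the midpoint of these two points gives $f^\star\le f(\alpha(0))-\frac18h^TQh$. By the Cauchy–Schwarz inequality, $\|Qh\|\le\sqrt{8q\Delta}$, so $\|Q\alpha^++p\|\le R$. By (a) we have $\alpha^+\in J$, and optimality gives $v(\alpha^+)+Q\alpha^++p\in W_B^\perp$.

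(c) The set $\{\xi\in J_i:|v_i(\xi)|\le\Lambda\}$ is compact. Hence there is $\omega>0$ such that moving any of its points by at most $\omega$ keeps it in $J_i$ and changes $v_i$ by at most $\tau/8$. Under strong convexity $\omega=\lambda\tau/8$ works, because $v_i$ inverts $\partial\ell_i$. Take $d$ as in (1) with $\|d\|_1=1$, so that $d^TQd\le q$. For $0\le t\le\min(\omega,\tau/(8q))$, the slope of $f(\alpha+td)$ is at most $-\frac\tau2+\frac\tau8+\frac\tau8=-\frac\tau4$. ■

Everything therefore depends on keeping $v(\alpha(k))$ bounded. A single step is easy to control, as in the theory of scaled projections (Stewart, 1989).

**Lemma 2.** For each subspace $W$ there is $\chi\ge1$ with the following property. For any nondecreasing functions $v_i$ and any points $\alpha,\alpha^+$ of their domain with $\alpha^+-\alpha\in W$,

$$\|v(\alpha^+)-v(\alpha)\|\le\chi\big(\|v(\alpha)\|+\operatorname{dist}(v(\alpha^+),W^\perp)\big).\quad■$$

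**Proof.** Let $\chi\ge1$ bound $\|e\|_1/|e_i|$ over all elementary vectors $e$ of $W$ and all $i$ with $e_i\neq0$. Put $h=v(\alpha^+)-v(\alpha)$. If $h_i\ne0$, then $\alpha_i^+\ne\alpha_i$, so some elementary $e$ conforming to $\alpha^+-\alpha$ has $e_i\ne0$. Monotonicity gives $e_jh_j\ge0$ for all $j$. Thus

$$|e_i||h_i|\le e\cdot h\le\|e\|_1\big(\operatorname{dist}(v(\alpha^+),W^\perp)+\|v(\alpha)\|\big).\quad■$$

Lemma 2 permits exponential growth in $k$. The next section supplies a Lyapunov function that excludes it.

## 4 A Rounding Theorem.

The points of $D=[-1,1]^n$ will be called *labels*. Fix a function $E:D\to(0,\infty)$, with no regularity assumed. Given nondecreasing functions $u_i:\mathbb R\to[-1,1]$, write $u(x)=(u_i(x_i))_i$. A label $r$ is *good at* $x$ if $\|u(x)-r\|<E(r)$.

**Theorem 3.** There is a finite set $L\subset D$, depending only on $E$, with the following property. For all nondecreasing $u_1,\dots,u_n:\mathbb R\to[-1,1]$ and every bounded $X\subset\mathbb R^n$, there are $\beta_r\in\mathbb R\cup\{+\infty\}$, not all infinite, such that at each $x\in X$ the maximum

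$$\Psi(x)=\max_{r\in L}\,(r\cdot x-\beta_r)$$

is attained by a label that is good at $x$. ■

We suppose that the theorem is false and work towards a contradiction. Call a finite set $L\subset D$ a *cover* if the open balls with centers $r\in L$ and radii $E(r)$ cover $D$. Covers exist by compactness. For each cover, fix $u$ and $X$ for which the property fails.

The first step is an alternative of Collatz–Wielandt type, familiar from mean payoff games (Akian et al., 2012).

**Lemma 3.** For each cover $L$ there are points $x(r)$, $r\in L$, such that

$$\sum_{k=1}^m r^k\cdot\big(x(r^k)-x(r^{k-1})\big)>0 \tag{3}$$

whenever $m\ge1$, $r^0,\dots,r^m\in L$, $r^m=r^0$, and each $r^k$ is good at $x(r^{k-1})$. ■

**Proof.** For $w$ in the probability simplex of $\mathbb R^L$, put

$$G_r(w)=\inf_{x\in X}\ \max_{z\in L\text{ good at }x}\ w_z\,e^{(z-r)\cdot x}.$$

The map $G$ is nonnegative, and it is continuous because $X$ is bounded. No $w$ satisfies $G(w)\ge w$, since then $\beta_r=-\log w_r$ would have the property in Theorem 3.

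For $\epsilon>0$, apply Brouwer's theorem to the normalization of $G+\epsilon\mathbf 1$. It gives $w>0$ and $\lambda>0$ with $G(w)+\epsilon\mathbf 1=\lambda w$. If $\lambda>1$ for every $\epsilon$, a limit point as $\epsilon\to0$ satisfies $G(w)\ge w$. Hence some $w>0$ has $G_r(w)<w_r$ for all $r$. We can therefore choose $x(r)\in X$ such that

$$(z-r)\cdot x(r)<\log w_r-\log w_z$$

for every $z\in L$ that is good at $x(r)$. Summing around the cycle and rearranging gives (3). ■

If each $r^k$ were exactly $u(x(r^{k-1}))$, monotonicity would make the sum in (3) nonpositive. Closing a cycle forces small errors in the labels. We will construct a cycle in which these errors are paid for.

**Passing to a limit.** Fix an ultrafilter on the set of covers that contains $\{L:L\supset L_0\}$ for every finite $L_0\subset D$. A statement holds *for most $L$* if it holds on a member of this ultrafilter. Finitely many such statements hold simultaneously for most $L$, and either a statement or its negation holds for most $L$. We suppress the dependence of $u$ and $x(r)$ on $L$, and define $T:D\to D$ by the ultrafilter limit

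$$T(r)=\lim_L u(x(r)).$$

By Zorn's lemma and compactness, there is a minimal nonempty closed set $M\subset D$ with $T(M)\subset M$. Minimality has the following consequence:

$$\emptyset\ne S\subset M\ \text{ and }\ \operatorname{cl}T(S)\subset S\quad\Longrightarrow\quad \operatorname{cl}T(S)=S=M. \tag{4}$$

Indeed, $\operatorname{cl}T(S)$ is then closed and invariant. In particular, $T(M)$ is dense in $M$.

Let $a_i$ and $b_i$ be the least and greatest values of $r_i$ on $M$. Call $\zeta\in[a_i,b_i]$ a *barrier* of coordinate $i$ if there is no $r\in M$ for which $\zeta$ lies strictly between $r_i$ and $T_i(r)$. The set $Z_i$ of barriers contains $a_i$ and $b_i$.

**Lemma 4.** Each $Z_i$ is finite. ■

**Proof.** Otherwise a strictly monotone sequence of barriers converges to some $\zeta$. By symmetry, suppose it increases. If $r\in M$ and $r_i\ge\zeta$, then $T_i(r)\ge\zeta$, since otherwise a barrier would lie strictly between them. So $\{r\in M:r_i\ge\zeta\}$ is closed and invariant. It is nonempty and proper because $a_i<\zeta\le b_i$, contradicting minimality. ■

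**Flanks and their masses.** Let $\delta_i(t)=\operatorname{dist}(t,Z_i)$ for $t\in[a_i,b_i]$, and $\delta_i(t)=0$ otherwise. Note that $\delta_i\le1$. Fix $\eta_0>0$ such that distinct barriers of the same coordinate are more than $4\eta_0$ apart. A *flank* of $\zeta\in Z_i$ is an interval $(\zeta-\eta_0,\zeta)$ or $(\zeta,\zeta+\eta_0)$ contained in $[a_i,b_i]$. We regard the coordinate $i$ as part of the flank. There are finitely many flanks.

For $0<\eta'\le\eta\le\eta_0$ and a flank $F$ of coordinate $i$, define

$$\mu(\eta)=\sum_i\int_{\{\xi:\ \delta_i(u_i(\xi))\ge\eta\}}\delta_i(u_i(\xi))\,d\xi,$$

$$\mu_F(\eta',\eta)=\int_{\{\xi:\ u_i(\xi)\in F,\ \eta'\le\delta_i(u_i(\xi))<\eta\}}\delta_i(u_i(\xi))\,d\xi .$$

These numbers depend on $L$, and $\mu(\eta')=\mu(\eta)+\sum_F\mu_F(\eta',\eta)$. They are finite for most $L$. To see this, choose $r,z\in M$ with $T_i(r)<a_i+\eta$ and $T_i(z)>b_i-\eta$. For most $L$, the $i$-th domain of integration in $\mu(\eta)$ lies between $x_i(r)$ and $x_i(z)$.

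Call $F$ *heavy* if

$$\forall\eta\in(0,\eta_0]\ \ \forall N>0\ \ \exists\eta'\in(0,\eta]:\quad \mu_F(\eta',\eta)>N\mu(\eta)\ \text{ for most }L, \tag{5}$$

and *light* otherwise. A pair $(\eta,N)$ witnessing lightness still does so when $\eta$ is decreased. Hence there are $\eta_1\le\eta_0$ and $N_1$ such that, with $s=\mu(\eta_1)$, each $\eta\in(0,\eta_1]$ satisfies

$$\sum_{F\text{ light}}\mu_F(\eta,\eta_1)\le N_1s\quad\text{for most }L. \tag{6}$$

Furthermore, for every $\epsilon>0$ there is a positive $\theta(\epsilon)\le\min(\epsilon,\eta_1)$ such that each $\eta\in(0,\theta(\epsilon)]$ satisfies

$$\sum_{F\text{ light}}\mu_F(\eta,\theta(\epsilon))\le\epsilon s\quad\text{for most }L. \tag{7}$$

If $s=0$ for most $L$, this follows from (6). Otherwise, divide the left side of (6) by $s$ and take the ultrafilter limit. The result is a bounded function of $\eta$ that increases as $\eta\downarrow0$. Choose $\theta(\epsilon)$ so small that the value there is less than $\epsilon$ below the supremum.

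**Paths.** For $z\in M$, let $E'(z)$ be the least of $E(z)$, $\eta_0$, and the numbers $\delta_i(z_i)/4$ with $z_i\notin Z_i$. For $r,z\in M$, draw an *edge* $r\to z$ if $\|T(r)-z\|<E'(z)$. Its *cost* is $z\cdot(x(z)-x(r))$. A *cycle* is a closed path with at least one edge, and repetitions are allowed. By Lemma 3,

$$\text{each cycle has positive total cost for most }L. \tag{8}$$

An edge $r\to z$ is an *$\epsilon$-edge* if, for every $i$, one of the following holds:

- $z_i\notin Z_i$ and $|T_i(r)-z_i|<\epsilon\,\delta_i(z_i)$;
- $z_i\in Z_i$ and $T_i(r)=z_i$;
- $z_i\in Z_i$, $T_i(r)$ lies in a light flank of $z_i$, and $|T_i(r)-z_i|<\theta(\epsilon)$.

Such an edge has $\|T(r)-z\|<\epsilon$. The edge $r\to T(r)$ is an $\epsilon$-edge for every $\epsilon>0$. An *$\epsilon$-path* is a path whose $k$-th edge is an $\epsilon_k$-edge, where $\epsilon_k>0$ and $\sum_k\epsilon_k\le\epsilon$. Let $S(r)$ consist of the labels that can be reached from $r$ by an $\epsilon$-path for every $\epsilon>0$. Paths of length zero are allowed, so $r\in S(r)$.

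**Lemma 5.** Let $r\in M$.

(a) There is a path from $r$ to every label in $M$.

(b) Either $S(r)=M$, or some heavy flank of a barrier $\zeta\in Z_i$ contains numbers $T_i(z)$, $z\in S(r)$, arbitrarily close to $\zeta$. ■

**Proof.** The set of labels reachable from $r$ satisfies the hypothesis of (4), which gives (a).

For (b), suppose there is no such flank, and let $z\in\operatorname{cl}T(S(r))$. If $z'\in S(r)$ and $T(z')$ is close enough to $z$, then $z'\to z$ is an $\epsilon/2$-edge. Appending it to an $\epsilon/2$-path from $r$ to $z'$ shows that $z\in S(r)$. Now apply (4). ■

**The cost of an edge.** For $0<\eta\le\eta_0$, let $\rho_i^\eta(t)$ be the barrier nearest to $t$ if $\delta_i(t)<\eta$, and let $\rho_i^\eta(t)=t$ otherwise. This function is nondecreasing. Put

$$\Phi_\eta(x)=\sum_i\int_0^{x_i}\rho_i^\eta(u_i(\xi))\,d\xi .$$

The cost of $r\to z$ equals

$$\Phi_\eta(x(z))-\Phi_\eta(x(r))+\sum_i\int_{x_i(r)}^{x_i(z)}\big[z_i-\rho_i^\eta(u_i(\xi))\big]\,d\xi. \tag{9}$$

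Write each integral in (9) over a positively oriented interval, changing the sign of the integrand when $x_i(z)<x_i(r)$. The total integral of the positive parts is the *excess* of the edge, and that of the negative parts is its *saving*. With a common $\eta$, the cost of a cycle is its total excess minus its total saving.

Say that $\eta$ is *fine* for $z\in M$ if $0<\eta\le\eta_1$ and $4\eta$ is less than every nonzero number among the $\delta_i(z_i)$ and $\delta_i(T_i(z))$.

**Lemma 6.** Let $r\to z$ be an edge and let $\eta$ be fine for $z$. Let $\nu\le\mu(\eta)$ be the part of $\mu(\eta)$ obtained by restricting the $i$-th integral to the interval between $x_i(r)$ and $x_i(z)$. For most $L$:

(a) the excess is at most $\mu(\eta)$;

(b) if $r\to z$ is an $\epsilon$-edge, the excess is at most $\epsilon(2\nu+s)$. ■

**Proof.** Fix $i$ and put $t_0=u_i(x_i(r))$, whose limit is $T_i(r)$. Let $\xi$ contribute to the excess, and put $t=u_i(\xi)$. Fineness gives $\rho_i^\eta(z_i)=z_i$. If $x_i(z)>x_i(r)$, then $t\ge t_0$ and $\rho_i^\eta(t)<z_i$, so $t_0\le t<z_i$. The other orientation is symmetric. In both cases $t$ lies between $t_0$ and $z_i$, and $\rho_i^\eta(t)\ne z_i$.

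Suppose $z_i\notin Z_i$. For most $L$ we have $|t_0-z_i|<\delta_i(z_i)/4$, so $\delta_i(t)\ge\frac34\delta_i(z_i)>\eta$. The integrand is then $|z_i-t|\le\delta_i(t)$. For an $\epsilon$-edge it is also at most $\epsilon\delta_i(z_i)\le2\epsilon\delta_i(t)$, so these coordinates contribute at most $2\epsilon\nu$.

Suppose $z_i\in Z_i$. For most $L$ we have $|t_0-z_i|<\eta_0$. Since $\rho_i^\eta(t)\ne z_i$, it follows that $\delta_i(t)\ge\eta$ and that the integrand is $|z_i-t|=\delta_i(t)$. This completes (a).

To finish (b), note that if $T_i(r)=z_i\in Z_i$, then $|t_0-z_i|<\eta$ for most $L$, and no $\xi$ contributes. In the remaining case $t$ lies in a light flank, with $\eta\le\delta_i(t)<\theta(\epsilon)$. By (7), these contributions total at most $\epsilon s$. ■

**Proof of Theorem 3.** We contradict (8) in each of three cases. For a flank $F$ of $\zeta$, let $F^+$ denote the open half-line with endpoint $\zeta$ that contains $F$.

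*Case 1. There is no heavy flank.*

Each $t$ with $\delta_i(t)\ge\eta_1$ lies strictly between $r_i$ and $T_i(r)$ for some $r\in M$. By compactness, there are a finite nonempty set $M_0\subset M$ and $\lambda>0$ such that $r$ can always be taken in $M_0$, with $t$ at distance more than $\lambda$ from both $r_i$ and $T_i(r)$.

Put $\epsilon=\lambda/(2N_1+3)$. By Lemma 5(b) there is a cycle through all of $M_0$ that is an $\epsilon$-path. To build it, follow each $r\in M_0$ by $T(r)$ and then by a path to the next member of $M_0$. Take $\eta$ fine for all labels of this cycle. By Lemma 6(b) and (6), for most $L$ the total excess is at most

$$\epsilon(2\mu(\eta)+s)\le\epsilon(2N_1+3)s=\lambda s.$$

Consider an edge $r'\to r$ of the cycle with $r\in M_0$. For most $L$, $u(x(r'))$ is within $\lambda$ of $r$, and $u(x(r))$ is within $\lambda$ of $T(r)$. So if $t=u_i(\xi)$ is one of the values covered by $r$ above, then $\xi$ lies between $x_i(r')$ and $x_i(r)$. The integrand of the saving at $\xi$ is $|r_i-t|>\lambda$. Every $\xi$ counted in $s=\mu(\eta_1)$ arises in this way, and $\delta_i\le1$. Hence the total saving is at least $\lambda s$. The cycle has nonpositive cost, contrary to (8).

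*Case 2. For some heavy flank $F$ of some $\zeta\in Z_i$, there is $r\in M$ with $r_i\in F^+$ and $T_i(r)=\zeta$.*

By Lemma 5(a) there is a cycle through $r$, say with $m$ edges. Take $\eta$ fine for all its labels. The total excess is at most $m\mu(\eta)$ for most $L$. By (5), choose $\eta'$ with $\mu_F(\eta',\eta)>m\mu(\eta)$ for most $L$.

Let $r'\to r$ be an edge of the cycle. We have $|r_i-\zeta|>4\eta$ and $E'(r)\le|r_i-\zeta|/4$. Thus, for most $L$, $u_i(x_i(r'))$ lies in $F^+$ at distance more than $3\eta$ from $\zeta$, while $u_i(x_i(r))$ is at distance less than $\eta'$ from $\zeta$. This edge therefore crosses every $\xi$ counted in $\mu_F(\eta',\eta)$, moving towards the barrier. At such a point $\rho_i^\eta(u_i(\xi))=\zeta$, so the integrand of the saving is $|r_i-\zeta|\ge\delta_i(u_i(\xi))$. The saving exceeds the total excess, contrary to (8).

*Case 3. There is a heavy flank, and Case 2 does not occur.*

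For $r\in M$, let $\sigma(r)$ be the set of heavy flanks $F$ with $r_i\in F^+$, where $i$ is the coordinate of $F$. The map $T$ cannot jump over a barrier, and Case 2 is excluded. Therefore $\sigma(r)\subset\sigma(T(r))$. The definition of an $\epsilon$-edge $r\to z$ gives $\sigma(T(r))=\sigma(z)$.

Choose $r^0\in M$ for which $\sigma_0=\sigma(r^0)$ is maximal under inclusion. Then

$$\sigma(z)=\sigma(T(z))=\sigma_0\quad\text{for every label $z$ on an $\epsilon$-path from }r^0. \tag{10}$$

The map $\sigma$ is not constant on $M$, because each $F^+$ contains exactly one of $a_i$ and $b_i$. Hence $S(r^0)\ne M$. Lemma 5(b) supplies a heavy flank $F_*$, and $F_*\in\sigma_0$ by (10).

We will travel deep into $F_*$ and return along a path fixed in advance. Make the following choices, in order. None depends on $L$.

1. Take a finite set $M_1\subset M$ whose open $E'$-balls cover $M$. Fix a path from each of its members to $r^0$, and let $m_0$ be an integer exceeding all their lengths.
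2. Take $\eta_2$ fine for all labels on these paths, including $r^0$. Write $s_2=\mu(\eta_2)$, so that $s_2\ge s$.
3. Put $N=m_0+2N_1+1$. By (5), take $\eta_3\le\eta_2$ with $\mu_{F_*}(\eta_3,\eta_2)>2Ns_2$ for most $L$.
4. Take a $\frac18$-path $r^0\to\dots\to r^m$ such that the relevant coordinate of $T(r^m)$ lies in $F_*$, at distance less than $\eta_3$ from its barrier.
5. Take $\eta\le\eta_3$ fine for $r^0,\dots,r^m$.

For $0\le j\le m$, form a cycle $C_j$ by following $r^0\to\dots\to r^j$, then an edge into $M_1$, and then the fixed path to $r^0$. For most $L$, all $m+1$ cycles have positive cost, and all of the finitely many estimates used below hold. Fix such an $L$, and write $y^k=x(r^k)$.

For a flank $F$ of coordinate $i$, let $I_F$ be the domain of integration of $\mu_F(\eta,\eta_2)$. It is an interval, possibly empty. Define

$$H_k=\sum_{F\text{ heavy}}\ \int_{\{\xi\in I_F\text{ between }y^0_i\text{ and }y^k_i\}}\delta_i(u_i(\xi))\,d\xi .$$

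Let $F$ be a heavy flank of $\zeta$. If $F\notin\sigma_0$, then by (10) each $u_i(y_i^k)$ is outside $F^+$ or at distance less than $\eta$ from $\zeta$. So no point of $I_F$ lies between two of the $y_i^k$. If $F\in\sigma_0$, then $u_i(y_i^0)$ lies in $F^+$ at distance more than $\eta_2$ from $\zeta$. So any part of $I_F$ met on the way from $y_i^0$ to $y_i^k$ is crossed towards the barrier.

The function $\rho_i^{\eta_2}-\rho_i^\eta$ vanishes except at points $t$ of a flank with $\eta\le\delta_i(t)<\eta_2$, where it equals $\zeta-t$. By the preceding paragraph, the heavy flanks contribute exactly $H_k$ to the change in $\Phi_{\eta_2}-\Phi_\eta$ from $y^0$ to $y^k$. Bounding the light flanks by (6) gives

$$(\Phi_{\eta_2}-\Phi_\eta)(y^k)-(\Phi_{\eta_2}-\Phi_\eta)(y^0)\ge H_k-N_1s_2. \tag{11}$$

Choose $j$ to maximize $H_j$. By choices 3 and 4,

$$H_j\ge H_m\ge\mu_{F_*}(\eta_3,\eta_2)>2Ns_2. \tag{12}$$

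The interval between $y_i^{k-1}$ and $y_i^k$ is covered by the intervals joining these points to $y_i^0$. Hence the quantity $\nu$ for the $k$-th edge is at most $s_2+N_1s_2+2H_j$. By (9) and Lemma 6(b), the first $j$ edges of $C_j$ cost at most

$$\Phi_\eta(y^j)-\Phi_\eta(y^0)+\tfrac12H_j+\tfrac18(2N_1+3)s_2 .$$

The rest of $C_j$ has at most $m_0$ edges, and $\eta_2$ is fine for the label that each one enters. By (9) and Lemma 6(a), applied with $\eta_2$, these edges cost at most

$$\Phi_{\eta_2}(y^0)-\Phi_{\eta_2}(y^j)+m_0s_2 .$$

Adding and using (11), the cost of $C_j$ is at most $-\frac12H_j+Ns_2$. This is negative by (12), contrary to the choice of $L$.

All three cases are impossible, so Theorem 3 holds. ■

## 5 Proof of the Convergence Theorem.

We first obtain the gradient bound in a form that involves no objective function.

**Theorem 4.** For every finite family $\mathcal W$ of subspaces of $\mathbb R^n$ there is a constant $\Gamma$ with the following property. Let $v_i$ be any continuous nondecreasing functions on open intervals $J_i$, and let $R>0$. Suppose that the points $\alpha(k)\in\prod_iJ_i$ satisfy $\|v(\alpha(0))\|\le R$ and, for each $k\ge1$ and some $W_k\in\mathcal W$,

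$$\alpha(k)-\alpha(k-1)\in W_k,\qquad\operatorname{dist}\big(v(\alpha(k)),W_k^\perp\big)\le R .$$

Then $\|v(\alpha(k))\|\le\Gamma R$ for all $k$. ■

**Proof.** Add $\mathbb R^n$ to $\mathcal W$, and let $\chi$ serve in Lemma 2 for every member. Let $E(r)$ be the least of $1/(4\chi)$ and the numbers $\frac12\operatorname{dist}(r,W^\perp)$ with $W\in\mathcal W$, $r\notin W^\perp$. Take $L$ from Theorem 3, and put $\gamma=\min_{r\in L}E(r)$ and $\Gamma=1/\gamma$. These depend only on $\mathcal W$.

Put $\hat u_i=\gamma v_i/(2R)$. Let $u_i$ be $\hat u_i$ truncated to $[-1,1]$, extended by $-1$ to the left of $J_i$ and by $1$ to the right. For $r\in L$ and $W\in\mathcal W$,

$$r\text{ good at }x\ \text{ and }\ \operatorname{dist}(u(x),W^\perp)\le\gamma\quad\Longrightarrow\quad r\in W^\perp. \tag{13}$$

Otherwise $\operatorname{dist}(r,W^\perp)<E(r)+\gamma\le2E(r)$ would contradict the definition of $E$.

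It suffices to treat a finite sequence. Let $X\subset\prod_iJ_i$ be a bounded open box containing it, and take $\Psi$ from Theorem 3. Near $\alpha(0)$ we have $\|u\|\le\gamma$. By (13) with $W=\mathbb R^n$, the only good label in $L$ there is $0$. Hence $0\in L$, $\beta_0$ is finite, and $\alpha(0)$ is an interior point of the convex set

$$P=\{x:\Psi(x)\le-\beta_0\}.$$

Since $\Psi\ge-\beta_0$ everywhere, $\Psi$ is constant on $P$. At an interior point of $P$, only the label $0$ can attain the maximum. If the point is also in $X$, this label must be good, so $\|u\|<E(0)=1/(4\chi)$ there. Any point of $P\cap X$ is a limit of such points along the segment from $\alpha(0)$. By continuity,

$$\|\hat u(x)\|\le\frac1{4\chi}\qquad\forall x\in P\cap X. \tag{14}$$

Suppose that $\alpha(k-1)\in P$. By (14) and Lemma 2,

$$\|\hat u(\alpha(k))\|\le\frac1{4\chi}+\chi\Big(\frac1{4\chi}+\frac\gamma2\Big)<1 .$$

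So $u=\hat u$ at $\alpha(k)$, and $\operatorname{dist}(u(\alpha(k)),W_k^\perp)\le\gamma/2$. Let $r$ be a good label attaining the maximum at $\alpha(k)$. By (13), $r\in W_k^\perp$. Therefore

$$\Psi(\alpha(k))=r\cdot\alpha(k)-\beta_r=r\cdot\alpha(k-1)-\beta_r\le\Psi(\alpha(k-1)).$$

By induction every $\alpha(k)$ lies in $P$, and (14) gives $\|v(\alpha(k))\|\le R/\gamma$. ■

**Proof of Theorem 1.** Suppose first that $\alpha(0)\in J$. By Lemma 1(a) and (b), Theorem 4 applies with $\mathcal W=\{W_B\}_B$, a family determined by $A$. So $\|v(\alpha(k))\|\le\Gamma R$. By Lemma 1(c) with $\Lambda=\Gamma R$, the number of steps is at most

$$\frac{4\Delta}{\tau}\max\Big(\frac1\omega,\frac{8q}{\tau}\Big).$$

This proves (b).

Now suppose that a run from an arbitrary feasible point is infinite. By Lemma 1(a), the set $\{i:\alpha_i(k)\notin J_i\}$ never grows. It is therefore eventually a fixed set $O$, and from then on the variables in $O$ do not move. A vector $d$ satisfying (1) is a feasible direction, so Lemma 1(a) also shows that it vanishes on $O$ at these steps. Thus the tail of the run is a run of GSMO for the problem obtained by fixing the variables in $O$. That problem has the form (P), and the tail starts in the interior of its domain. This contradicts (b) and proves (a). ■

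## 6 Proof of the Converse.

**Proof of Theorem 2.** Let $g$ be the conjugate of $\ell$. Let $I\ne\mathbb R$ be a maximal interval of positive length on which $\ell$ is affine. If its slope is $\xi_0$, then $\partial g(\xi_0)=I$. Translating the variables and moving a linear term from $g$ into $p$ change only $p$ and $c$. We may also reverse the signs of all variables. So we may assume that $\xi_0=0$, $g(0)=0$, and $I$ is either $[-\kappa,\kappa]$ with $\kappa>0$, or $(-\infty,0]$.

Let $\theta$ be an interior point of the domain of $g$ at which $g$ is differentiable, and put $\pi=\theta+g'(\theta)$. In both cases $Q$ is the identity matrix.

*Case 1. $I=[-\kappa,\kappa]$.* Take three variables, the constraint $\sum_i\alpha_i=2\theta$, and $p=(0,\kappa-\pi,-\kappa-\pi)$. Write $\alpha=(s-t,\theta-s,\theta+t)$. Up to a constant,

$$f=h_1(s-t)+h_2(-s)+h_2(t)-2\kappa\min(s,t),$$

where

$$h_1(\xi)=\tfrac12\xi^2+g(\xi)-\kappa|\xi|,\qquad h_2(\xi)=\tfrac12\xi^2+g(\theta+\xi)-g(\theta)-g'(\theta)\xi .$$

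Both functions are strictly convex, are finite near $0$, and have derivative zero at $0$.

Start with $s<t<0$ close to zero. The pair $\{1,2\}$ varies $s$ alone. The right derivative in $s$ is less than $-2\kappa$, so this pair is $\tau$-violating for every $\tau\le2\kappa$. The right derivative at $s=t$ is negative, and the left derivative at $s=0$ is positive. The step therefore ends with $t<s<0$. In the same way, $\{1,3\}$ is now $\tau$-violating, and its step restores $s<t<0$. The run never stops.

*Case 2. $I=(-\infty,0]$.* The domain of $g$ begins at $0$, where its right derivative is zero. Take four variables, $p=(1,1,-\pi,-\pi)$, and the constraints

$$\alpha_3=\theta+\alpha_1+2\alpha_2,\qquad\alpha_4=\theta+2\alpha_1+\alpha_2 .$$

Near $(0,0,\theta,\theta)$, the finite one-sided partial derivatives of $f$ are within $1/12$ of $(1,1,0,0)$. The sets $\{1,2,4\}$ and $\{1,2,3\}$ give the directions $(-2,1,0,-3)$ and $(1,-2,-3,0)$. Each has $1$-norm $6$, and in this neighborhood $f$ has slope at most $-1/2$ along it until a bound is reached. For $\tau<1/6$ and small $s>0$, these sets are alternately $\tau$-violating, and $(\alpha_1,\alpha_2)$ follows

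$$(s,0)\to(0,s/2)\to(s/4,0)\to\cdots.\quad■$$

Case 2 is a zigzag of the classical kind (compare Wolfe, 1972). It shows that, for the hinge loss, two overlapping equalities can already destroy finite termination.

Case 1 applies to $\varepsilon$-insensitive regression, where $g(\xi)=\varepsilon|\xi|$ on $[-C,C]$. For a concrete instance, take the identity kernel matrix, $C=4$, $p=(0,-1,1)$ and $\sum_i\alpha_i=0$. For $0<h\le1$, the pairs $\{1,2\}$ and $\{1,3\}$ give

$$(-h,\ 1+2h,\ -1-h)\ \to\ \big(\tfrac h2,\ 1+\tfrac h2,\ -1-h\big)\ \to\ \big(-\tfrac h4,\ 1+\tfrac h2,\ -1-\tfrac h4\big).$$

The last point is the first with $h$ replaced by $h/4$. Each chosen pair is a maximal violating pair, tied with $\{2,3\}$, and its violation exceeds $2\varepsilon$. The limit $(0,1,-1)$ is not optimal, since $\{2,3\}$ has violation $2\varepsilon$ there.

Thus the Keerthi–Gilbert theorem does not carry over to regression with exact minimization over two examples and $\tau\le2\varepsilon$. The termination theorem of Takahashi et al. (2008) concerns a prescribed procedure for handling that subproblem.

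## 7 Extensions.

First, suppose that the losses are Lipschitz as well as strictly convex, as the logistic loss is. Then $J$ is bounded, and Theorem 1(a) remains true when the quadratic part of $f$ is replaced by any continuously differentiable function on $\mathbb R^n$. Lemma 1(a) is unchanged. Part (b) holds once $R$ bounds the gradient of that function on $J$, and a uniform decrease as in part (c) follows from uniform continuity. In particular, indefinite kernels are covered.

Next, let $h(z)=\sum_ih_i(z_i)$, with each $h_i$ differentiable and strictly convex on an open interval. Consider interior Bregman projections $z(k)$ with respect to $h$, taken in any order onto finitely many affine subspaces, which need not intersect. If the $k$-th subspace has direction space $V_k$, then $\nabla h(z(k))-\nabla h(z(k-1))\in V_k^\perp$. Apply Theorem 4 with $\alpha(k)=\nabla h(z(k))$, $v_i=(h_i')^{-1}$ and $W_k=V_k^\perp$. It gives $\|z(k)\|\le\Gamma R$, where $R$ bounds $\|z(0)\|$ and the distances of the affine subspaces from the origin. So Meshulam's theorem for exact projections holds for every separable Bregman distance, with one constant for all of them.

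Finally, there is a version in continuous time.

**Theorem 5.** Let $\mathcal E$ be a finite set of vectors of $1$-norm one. There is a constant $\Gamma$ with the following property. Let $v$ and $R$ be as in Theorem 4, and let $\alpha(t)$ be an absolutely continuous path in $\prod_iJ_i$ with $\|v(\alpha(0))\|\le R$ and

$$\dot\alpha(t)\in\operatorname{cone}\{e\in\mathcal E:\ e\cdot v(\alpha(t))\le R\}\quad\text{for almost all }t.$$

Then $\|v(\alpha(t))\|\le\Gamma R$ for all $t$. ■

**Proof.** Work on a compact time interval, and repeat the construction in the proof of Theorem 4 for the lines spanned by the $e\in\mathcal E$. Here $\operatorname{dist}(r,e^\perp)=|e\cdot r|$. So a good label $r\in L$ with $e\cdot r>0$ satisfies $e\cdot u>e\cdot r-E(r)\ge\gamma$. While $\|\hat u\|\le1$, every permitted $e$ has $e\cdot u\le\gamma/2$, and hence $r\cdot\dot\alpha\le0$ for every good label.

For almost all $t$, the derivative of $\Psi(\alpha(t))$ equals $r\cdot\dot\alpha(t)$ for each label attaining the maximum. Thus the path stays in $P$ while $\|\hat u\|\le1$. By (14) and continuity, $\|\hat u\|$ never reaches $1$. ■

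For $v_i=\log$ this recovers boundedness and persistence for the hyperplane-generated toric differential inclusions of Craciun (2015). Theorem 5 allows a different monotone function in each coordinate, with a bound independent of those functions.

## 8 Conclusion.

Strict convexity of the loss is necessary and sufficient for generalized SMO to terminate under all linear equality constraints and all choices of violating working sets. For such losses, termination requires no greedy rule, sweep condition or artificial margin from the boundary. The hinge loss owes its good behavior to the special constraints of the SVM classifier, while the $\varepsilon$-insensitive loss can fail even under a single equality.

The constant $\Gamma$ comes from a compactness argument, and we have no numerical estimate for it. An explicit bound in terms of $A$ would make the iteration count in Theorem 1 fully effective.
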